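\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\Uadm}{\mathcal U_{\mathrm{adm}}}
\newcommand{\gref}{\gamma^{\mathrm{ref}}}

\begin{document}
\title{Short Proofs of Multi-unicycle Flocking, and of Safety and
Connectivity under Bounded Barrier Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives short proofs for the source-seeking and flocking scheme of
Li and Jayawardhana, in which unicycle agents solve barrier-function quadratic
programs for their inputs and a set of decay weights. For safe initial states
and a locally Lipschitz decay function, we prove their safety and connectivity
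theorem when its Lipschitz hypothesis covers the whole minimizer, weights
included. A boundedness condition on the weights already suffices, and it is
also necessary. If the hypothesis covers the inputs alone, the theorem is
false, as we show with two agents. We also prove their two flocking theorems
for a static graph in a strongly concave field, without an invariance principle
or Barbalat's lemma. When the Hessian is bounded, the orientation-based error
decays exponentially and no third derivative is needed.
\end{abstract}

\section{Introduction}
Flocking requires agents to stay close enough to communicate and far enough
apart to be safe. Control barrier functions (CBFs) turn such requirements into
constraints of a quadratic program (QP) \cite{Ames}, and a pairwise constraint
can be shared between the two agents concerned \cite{Wang}. Li and Jayawardhana
\cite{LJ} apply this method to unicycles that follow a source-seeking leader,
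building on the controller of \cite{LiSS} and the barrier of \cite{LiCBF}.
Their main guarantee is collision avoidance with connectivity preservation
\cite[Thm.~IV.7]{LJ}. Its proof uses a comparison lemma and a feasibility
theorem \cite[Thm.~IV.6]{LJ}, which is obtained through a long case analysis of
the Karush--Kuhn--Tucker (KKT) conditions. Two further results
\cite[Thms.~III.3 and III.4]{LJ} give convergence under the nominal
controllers.

The QPs in \cite{LJ} treat the decay weight of each barrier as a decision
variable. This is the optimal-decay formulation of Zeng \emph{et al.}
\cite{Zeng}, who prove feasibility in the interior of the safe set and warn
that safety does not follow. Ong \emph{et al.} \cite{Ong} obtain safety from an
additional boundary condition, which the barrier of \cite{LJ} does not satisfy.
Kim \cite{Kim} reviews how inertia and bounded inputs defeat safe sets that are
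defined by position alone.

In this paper, we revisit all four theorems of \cite{LJ} with the controllers
unchanged and without using any of its lemmas. The contributions are the
following.
\begin{enumerate}
\item \textit{Safety and connectivity without KKT conditions}: Feasibility
follows by exhibiting one feasible point, which is the argument of
\cite[Thm.~1]{Zeng} with one weight per neighbor. As in \cite{LJ,Wang}, we then
add the two constraints of an edge. For bounded weights and a locally Lipschitz
decay function, an integrating factor traps each pair between the safety margin
and the communication range. This one fact gives both connectivity and
collision avoidance, with no comparison lemma and no analysis of switching
times.
\item \textit{The exact hypothesis}: The theorem in \cite{LJ} assumes Lipschitz
QP solutions but names only their input components. In that literal form it is
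false, and we give a counterexample. Our condition on the weights holds when
the whole minimizer is Lipschitz. It also holds on every trajectory for which
the conclusion is true, so no valid case is lost.
\item \textit{Flocking by direct estimates}: For a static graph and a strongly
concave field with bounded Hessian, the trace and determinant of one
$2\times2$ matrix give exponential decay of the orientation-based error. This
replaces the boundedness arguments, the third-derivative hypothesis and
Barbalat's lemma in \cite{LJ}. The convergence of the leader, which \cite{LJ}
takes from \cite{LiSS}, is proved by one integration.
\end{enumerate}

Section~\ref{sec:pre} fixes the model. Section~\ref{sec:flock} treats the
nominal controllers and Section~\ref{sec:safe} the QPs. The counterexample is
in Section~\ref{sec:counter}, and Section~\ref{sec:con} concludes. The proofs
are collected in the appendices.

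\section{Preliminaries and Problem Formulation}\label{sec:pre}
All vectors are columns, and the initial time is $0$.

\subsection{Multi-unicycle System}
Agent $i\in\{1,\dots,n\}$ has position $p_i\in\mathbb R^2$ and heading
$\theta_i$. Put
\[
o_i=\begin{bmatrix}\cos\theta_i\\ \sin\theta_i\end{bmatrix},\qquad
R=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad o_i^\perp=Ro_i .
\]
With speed $v_i$ and angular velocity $\omega_i=\dot\theta_i$, the kinematics
are
\begin{equation}\label{eq:uni}
\dot p_i=v_io_i,\qquad \dot o_i=-\omega_io_i^\perp .
\end{equation}

\begin{assumption}[Source Field]\label{ass:J}
The field $J:\mathbb R^2\to\mathbb R$ is twice differentiable, its Hessian is
locally bounded, and $\nabla^2J\preceq-mI$ for some $m>0$. Its maximizer is the
source $p^*$.
\end{assumption}

This assumption is in force throughout. In \cite[Sec.~III-B]{LJ} the Hessian is
taken to be globally bounded. We write $\nabla J_i=\nabla J(p_i)$,
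$H_i=\nabla^2J(p_i)$ and
\[
\mu_{ij}=\|\nabla J_j-\nabla J_i\| .
\]
By strong concavity, $\mu_{ij}=0$ exactly when $p_i=p_j$.

\subsection{Flocking Topology}
The agents communicate over an undirected graph $\mathcal G$ with neighbor sets
$\mathcal N_i$. One agent $L$ is the leader and the others are followers. The
flocking center of follower $i$ and its rate of change on a fixed graph are
\[
c_i=\frac1{|\mathcal N_i|}\sum_{k\in\mathcal N_i}\nabla J_k,\qquad
w_i=\dot c_i=\frac1{|\mathcal N_i|}\sum_{k\in\mathcal N_i}v_kH_ko_k .
\]

\subsection{Problem Formulation}
Fix a safety margin $d_r$, a desired spacing $d^*$ and a communication range
$r$, with $0<d_r<d^*<r$. Three tasks are considered.
\begin{enumerate}
\item \textbf{Source-seeking:} $p_L(t)\to p^*$.
\item \textbf{Flocking-cohesion:} the error of each follower, defined in
Section~\ref{sec:flock}, tends to zero.
\item \textbf{Safety and connectivity:} $\mu_{ij}>d_r$ for all $i\ne j$, and
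the pairs with $\mu_{ij}<r$ form a connected graph.
\end{enumerate}
As in \cite{LJ}, the theorems describe closed-loop solutions and do not assert
that they exist. In particular, the flocking laws are implicit in the speeds
through $w_i$, and we consider motions along which these equations hold.

\section{Flocking-Cohesion Control Analysis}\label{sec:flock}
In this section the inputs are $(v_i,\omega_i)$, all gains are positive, and
solutions are defined for $t\ge0$.

\subsection{Source-seeking Law of the Leader}
The leader applies the projected gradient-ascent law of \cite{LiSS},
\begin{equation}\label{eq:ss}
v_L=k_v\,o_L^\top\nabla J_L,\qquad
\omega_L=-k_\omega\,(o_L^\perp)^\top\nabla J_L .
\end{equation}

\begin{lemma}[Source Seeking]\label{lem:ss}
Under Assumption~\ref{ass:J} and \eqref{eq:ss}, we have
$J(p^*)-J(p_L(t))=O(t^{-1/2})$ and $p_L(t)\to p^*$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:ss}.\end{proof}

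\subsection{Orientation-free Controller}
For an offset $d_o>0$, let $p_{io}=p_i+d_oo_i$ and
\[
z_i=c_i-\nabla J(p_{io}),\qquad e_{io}=\|z_i\|-d^* .
\]
The first follower law of \cite{LJ}, which is defined for $z_i\neq0$, reads
\begin{equation}\label{eq:free}
\begin{gathered}
v_i=o_i^\top U_i,\qquad d_o\omega_i=-(o_i^\perp)^\top U_i,\\
U_i=\nabla^2J(p_{io})^{-1}\Big(K_fe_{io}\frac{z_i}{\|z_i\|}+w_i\Big).
\end{gathered}
\end{equation}

\begin{theorem}[Orientation-free Flocking]\label{thm:free}
Let Assumption~\ref{ass:J} hold and let $\mathcal G$ be static and connected.
Under \eqref{eq:ss} and \eqref{eq:free}, with $z_i(0)\ne0$, we have
$p_L(t)\to p^*$ and $e_{io}(t)=e^{-K_ft}e_{io}(0)$ for every follower.
\end{theorem}
\begin{proof}See Appendix~\ref{app:free}.\end{proof}

\subsection{Orientation-based Controller}
Now let $\tilde e_i=c_i-\nabla J_i-d^*o_i$. The second follower law of
\cite{LJ} reads
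\begin{equation}\label{eq:based}
\begin{aligned}
v_i&=k_{fv}\,\tilde e_i^\top H_io_i+\frac{o_i^\top w_i}{o_i^\top H_io_i},\\
d^*\omega_i&=-k_{f\omega}\,\tilde e_i^\top o_i^\perp
+\frac{(o_i^\perp)^\top RH_iR\,w_i}{o_i^\top H_io_i}.
\end{aligned}
\end{equation}

\begin{theorem}[Orientation-based Flocking]\label{thm:based}
Let Assumption~\ref{ass:J} hold with $\|\nabla^2J\|\le M$, and let $\mathcal G$
be static and connected. Under \eqref{eq:ss} and \eqref{eq:based}, we have
$p_L(t)\to p^*$ and, for every follower,
\[
\|\tilde e_i(t)\|\le e^{-\lambda t}\|\tilde e_i(0)\|,\qquad
\lambda=\frac{k_{fv}k_{f\omega}m^2}{k_{fv}M^2+k_{f\omega}} .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:based}.\end{proof}

The rate is independent of the graph and of the number of agents. By
comparison, \cite[Thm.~III.4]{LJ} also assumes bounded third derivatives and
gives no rate.

\section{Inter-agent Safety and Connectivity}\label{sec:safe}
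\subsection{Dynamic Graph and Inter-agent Barrier}
From here on, $\mathcal G(t)$ is given by
$\mathcal N_i(t)=\{j\neq i:\mu_{ij}(t)<r\}$. Agent $i$ has the extended state
$\xi_i=(p_i,v_i,\theta_i)$ and the input $u_i=(a_i,\omega_i)$, with
\begin{equation}\label{eq:ext}
\dot p_i=v_io_i,\qquad \dot v_i=a_i,\qquad \dot\theta_i=\omega_i .
\end{equation}
We abbreviate this as $\dot\xi_i=f_i+g_iu_i$. For $v_i>0$, it is the system
that \cite{LJ} writes in the coordinates $(p_i,v_i,\dot p_i)$.

Let $\phi_{ij}$ be the angle of $p_j-p_i$, and let $\epsilon>0$. For
$p_i\neq p_j$, the barrier of \cite{LJ} is
\begin{equation}\label{eq:h}
\begin{aligned}
h_{ij}&=(r-\mu_{ij})(\mu_{ij}-d_r)\big(e^{-P_{ij}}+e^{-P_{ji}}\big),\\
P_{ij}&=\cos(\theta_i-\phi_{ij})+\epsilon v_i .
\end{aligned}
\end{equation}
It is differentiable and locally Lipschitz, $h_{ij}=h_{ji}$, and
\[
\mathcal S_{ij}:=\{h_{ij}>0\}=\{d_r<\mu_{ij}<r\}.
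\]

\subsection{Distributed CBF-QPs}
Let $\Uadm=[a_{\min},a_{\max}]\times[\omega_{\min},\omega_{\max}]$ be nonempty,
let $\gref_{ij}\ge0$ be reference weights, and let $\alpha$ be an extended
class $\mathcal K_\infty$ function. Every agent, the leader included, solves
\begin{subequations}\label{eq:qp}
\begin{align}
\min_{u_i\in\Uadm,\ \gamma_{ij}\ge0}\ &
\tfrac12\|u_i-\bar u_i\|^2
+\tfrac12\sum_{j\in\mathcal N_i}(\gamma_{ij}-\gref_{ij})^2\\
\text{s.t. }\ &
L_{f_i}h_{ij}+L_{g_i}h_{ij}u_i+\gamma_{ij}\alpha(h_{ij})\ge0
\label{eq:con}
\end{align}
\end{subequations}
with one constraint \eqref{eq:con} for each $j\in\mathcal N_i$. Here
$L_{f_i}$ and $L_{g_i}$ are Lie derivatives with respect to $\xi_i$. In
\cite{LJ}, the nominal input $\bar u_i$ comes from Section~\ref{sec:flock}; in
this section it may be arbitrary. We denote the minimizer by
$(u_i^*,\Upsilon_i^*)$, where
$\Upsilon_i^*=(\gamma^*_{ij})_{j\in\mathcal N_i}$.

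\begin{theorem}[QP Feasibility]\label{thm:feas}
If $h_{ij}>0$ for all $j\in\mathcal N_i$, then \eqref{eq:qp} is feasible and
has a unique minimizer. Moreover, whenever a minimizer exists, each neighbor
$j$ with $h_{ij}>0$ has the weight
\begin{equation}\label{eq:gamma}
\gamma_{ij}^*=\max\Big\{\gref_{ij},\
-\frac{L_{f_i}h_{ij}+L_{g_i}h_{ij}u_i^*}{\alpha(h_{ij})}\Big\}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:feas}.\end{proof}

\subsection{Safety and Connectivity Preservation}
\begin{definition}[Bounded Weights]\label{def:B}
A \emph{closed-loop trajectory} is a locally absolutely continuous solution of
\eqref{eq:ext}, on a bounded or unbounded interval $\mathcal I$ starting at
$0$, along which every agent applies the minimizer of \eqref{eq:qp} at almost
every time. It has \emph{bounded weights} if, whenever $s<T$ belong to
$\mathcal I$ and a pair lies in $\mathcal S_{ij}$ throughout $[s,T)$, the
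weights $\gamma^*_{ij}$ and $\gamma^*_{ji}$ are essentially bounded on $[s,T)$.
\end{definition}

\begin{theorem}[Inter-agent Safety and Connectivity]\label{thm:safe}
Let Assumption~\ref{ass:J} hold and let $\alpha$ be locally Lipschitz. Consider
a closed-loop trajectory along which the minimizers $(u_i^*,\Upsilon_i^*)$ are
Lipschitz, either in time or, for each fixed graph, in the state. More
generally, consider any closed-loop trajectory with bounded weights. Then the
following hold on $\mathcal I$.
\begin{description}
\item[\textbf{P1.}] A pair that lies in $\mathcal S_{ij}$ at some time lies in
it at all later times.
\item[\textbf{P2.}] No edge is lost. Hence $\mathcal G(t)$ is connected if
$\mathcal G(0)$ is.
\item[\textbf{P3.}] If $\mu_{ij}(0)>d_r$ for all $i\ne j$, then
$\mu_{ij}(t)>d_r$ for all $i\ne j$, and all QPs are feasible at every time.
\end{description}
Conversely, every closed-loop trajectory satisfying \textbf{P1} has bounded
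weights.
\end{theorem}
\begin{proof}See Appendix~\ref{app:safe}.\end{proof}

\begin{remark}[Comparison of Hypotheses]
Initial safety and the Lipschitz property of $\alpha$ are both assumed within
the proof of \cite[Thm.~IV.7]{LJ}. That proof derives
$\dot h_{ij}\ge-\gamma\alpha(h_{ij})$ with
$\gamma=\gamma^*_{ij}+\gamma^*_{ji}$, and then compares $h_{ij}$ with a
solution of $\dot y=-\alpha(y)$. The state-dependent factor $\gamma$ is dropped
at this step. Definition~\ref{def:B} supplies the missing bound.
\end{remark}

A weaker form of \textbf{P3} needs no condition on the weights.

\begin{proposition}[Non-strict Separation]\label{prop:weak}
Along any closed-loop trajectory, $\mu_{ij}(0)\ge d_r$ implies
$\mu_{ij}(t)\ge d_r$ for all $t\in\mathcal I$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:weak}.\end{proof}

This protects the agents only while the QPs can be solved. The next section
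shows that solvability can be lost.

\section{A Counterexample}\label{sec:counter}
Lipschitz continuity of the inputs $u_i^*$ alone cannot replace the hypothesis
of Theorem~\ref{thm:safe}. The underlying obstruction is known: bounded inputs
cannot stop an agent that is about to cross a boundary in position space
\cite[Sec.~V-C]{Zeng}, \cite[Ex.~1]{Kim}. We verify that it occurs for
\eqref{eq:qp} while the optimal inputs are constant.

\begin{proposition}[Lipschitz Inputs Do Not Suffice]\label{prop:counter}
Let $n=2$, $J(p)=-\frac12\|p\|^2$ and $\alpha(s)=s$. Take any box $\Uadm$ and
any nominal inputs that are bounded on bounded subsets of $\mathcal S_{12}$.
For each $\rho\in\{d_r,r\}$ there are an open set
$\mathcal O\subset\mathcal S_{12}$, on which
$u_1^*=u_2^*=(a_{\min},\omega_{\max})$, and a closed-loop trajectory on an
interval $[0,T]$, with positive speeds, that lies in $\mathcal O$ for $t<T$ and
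has $\mu_{12}(T)=\rho$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:counter}.\end{proof}

Both trajectories start safe and connected, and both violate \textbf{P1}. For
$\rho=r$, the graph is disconnected at time $T$. For $\rho=d_r$, strict
separation fails at time $T$, and the proof shows that the QPs are infeasible
there.

\begin{remark}[Solutions Defined for All Time]
Assuming global existence does not rescue the literal statement. Take the same
field and the degenerate box $\Uadm=\{0\}$, which \cite{LJ} does not exclude.
Place three agents on the $x$-axis with consecutive gaps in $(d_r,r)$. Let the
leftmost be the leader and head left, and let the other two head right, all at
unit speed. Every edge has $h_{ij}>0$ while it exists, so all QPs are feasible
for all time, with $u_i^*\equiv0$. Yet the leader becomes isolated.
\end{remark}

\section{Conclusions}\label{sec:con}
With bounded weights and a locally Lipschitz $\alpha$, the safety and
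connectivity theorem of \cite{LJ} reduces to one feasible point and one
integrating factor. The condition on the weights is necessary and does not
follow from Lipschitz inputs. It is a condition on a trajectory, and we have
not determined which initial states satisfy it. The two static-graph flocking
theorems follow from direct estimates. We make no claim about the steady states
of the QP-controlled system, which are the subject of \cite[Lemma~IV.8]{LJ}.

\appendices
\section{Flocking Cohesion \& Source Seeking}
The agent index is omitted in this appendix.

\subsection{Proof of Lemma~\ref{lem:ss}: Source Seeking}\label{app:ss}
\begin{proof}
Put $q=p^*-p$, $\Delta=J(p^*)-J(p)$ and $\eta=o^\top\nabla J$. Strong concavity
gives
\[
\tfrac m2\|q\|^2\le\Delta\le q^\top\nabla J .
\]
Since $\dot\Delta=-k_v\eta^2$, the function $\Delta$ is nonincreasing,
$\|q\|\le C:=\sqrt{2\Delta(0)/m}$, and $\int_0^\infty\eta^2\le\Delta(0)/k_v$.
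By \eqref{eq:uni} and \eqref{eq:ss}, $\dot o=k_\omega(\nabla J-\eta o)$. Hence
\begin{align*}
\tfrac{d}{dt}(o^\top q)
&=k_\omega q^\top\nabla J-(k_\omega o^\top q+k_v)\eta\\
&\ge k_\omega\Delta-(k_\omega C+k_v)|\eta| .
\end{align*}
Integrating and using the Cauchy--Schwarz inequality, we get
\[
k_\omega t\,\Delta(t)\le2C+(k_\omega C+k_v)\sqrt{t\,\Delta(0)/k_v}.
\]
Thus $\Delta(t)=O(t^{-1/2})$, and so $q(t)\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:free}: Orientation-free Flocking}
\label{app:free}
\begin{proof}
Lemma~\ref{lem:ss} covers the leader. For a follower we use the same feedback
linearization as \cite{LJ}. By \eqref{eq:uni} and \eqref{eq:free}, the offset
point has velocity $vo-d_o\omega o^\perp=U$. Therefore
$\dot z=-K_fe_o\,z/\|z\|$ and $\dot e_o=-K_fe_o$ as long as $z\ne0$. It follows
that $\|z\|$ stays between the positive numbers $\|z(0)\|$ and $d^*$, so $z$
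never vanishes.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:based}: Orientation-based Flocking}
\label{app:based}
\begin{proof}
Lemma~\ref{lem:ss} covers the leader. For a follower, put $b=Ho$ and
$\kappa=o^\top b\le-m$. Since $\det[\,b\ \ o^\perp]=-\kappa$, the vectors $b$
and $o^\perp$ form a basis. The identity
\[
\kappa w=(o^\top w)\,b-(b^\top Rw)\,o^\perp
\]
holds for $w=b$ and for $w=o^\perp$, and hence for every $w$. Also
$(o^\perp)^\top RHR=b^\top R$. Substituting \eqref{eq:based} into
$\dot{\tilde e}=w-vb+d^*\omega o^\perp$ therefore cancels all terms in $w$ and
leaves the error equation of \cite{LJ}, which we write as
\[
\dot{\tilde e}=-A\tilde e,\qquad
A=k_{fv}\,bb^\top+k_{f\omega}\,o^\perp(o^\perp)^\top .
\]
The matrix $A$ is $2\times2$, symmetric and positive definite, so
\[
\lambda_{\min}(A)\ge\frac{\det A}{\operatorname{tr}A}
=\frac{k_{fv}k_{f\omega}\kappa^2}{k_{fv}\|b\|^2+k_{f\omega}}\ge\lambda .
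\]
Hence $\frac d{dt}\|\tilde e\|^2\le-2\lambda\|\tilde e\|^2$, which gives the
claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:feas}: QP Feasibility}\label{app:feas}
\begin{proof}
If $h_{ij}>0$, then $\alpha(h_{ij})>0$, and \eqref{eq:con} is just a lower
bound on $\gamma_{ij}$. Any $u_i\in\Uadm$ together with large enough weights is
therefore feasible. The minimizer is the unique nearest point of a nonempty
closed convex set. With the other variables fixed at their optimal values, the
best $\gamma_{ij}$ is the larger of $\gref_{ij}$ and its lower bound, which is
\eqref{eq:gamma}.
\end{proof}

\section{Safety \& Connectivity Preservation}
While $0<\mu_{ij}<r$, agents $i$ and $j$ both impose \eqref{eq:con} on the same
function $h_{ij}=h_{ji}$. Adding their two constraints gives, almost
everywhere,
\begin{equation}\label{eq:sum}
\dot h_{ij}\ge-(\gamma^*_{ij}+\gamma^*_{ji})\,\alpha(h_{ij}).
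\end{equation}

\subsection{Proof of Theorem~\ref{thm:safe}: Safety and Connectivity}
\label{app:safe}
\begin{proof}
A Lipschitz function is bounded on bounded sets, and there are finitely many
graphs. So Lipschitz minimizers give bounded weights, and we assume only the
latter.

Suppose that a pair lies in $\mathcal S_{ij}$ at time $s$ and first leaves it
at $T\in\mathcal I$, so that $h_{ij}(T)=0$. On $[s,T)$ the weights are bounded,
and so is $\alpha(h_{ij})/h_{ij}$, because $\alpha$ is locally Lipschitz and
$\alpha(0)=0$. Thus \eqref{eq:sum} gives $\dot h_{ij}\ge-Kh_{ij}$ for some
constant $K$. Then $e^{Kt}h_{ij}(t)$ is nondecreasing, and
\[
h_{ij}(T)\ge e^{-K(T-s)}h_{ij}(s)>0 .
\]
This contradiction proves \textbf{P1}.

The continuous function $\mu_{ij}$ can reach $r$ from below, or $d_r$ from
above, only by leaving the interval $(d_r,r)$, and \textbf{P1} forbids this.
This proves \textbf{P2} and the separation in \textbf{P3}. Under that
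separation every edge has $h_{ij}>0$, so Theorem~\ref{thm:feas} gives
feasibility.

Conversely, assume \textbf{P1}, and let $s<T$ be as in Definition~\ref{def:B}.
On $[s,T]$ the pair stays in a compact subset of $\mathcal S_{ij}$. There
$\alpha(h_{ij})$ is bounded away from zero and the Lie derivatives are bounded.
Since $\Uadm$ is bounded, \eqref{eq:gamma} bounds both weights.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:weak}: Non-strict Separation}
\label{app:weak}
\begin{proof}
We use a standard sign argument; see \cite{Konda} for general results of this
kind. If the claim fails, there are times $s<T$ with $\mu_{ij}(s)=d_r$ and
$0<\mu_{ij}<d_r$ on $(s,T]$. On this interval $\alpha(h_{ij})<0$, so
\eqref{eq:sum} gives $\dot h_{ij}\ge0$. This contradicts
$h_{ij}(s)=0>h_{ij}(T)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:counter}: Counterexample}
\label{app:counter}
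\begin{proof}
Here $\mu_{12}=\|p_2-p_1\|$. Write $h=h_{12}$. Let $\xi^\circ$ be a joint state
with $\mu_{12}=\rho$, $v_1=v_2=1$ and
\[
\theta_1-\phi_{12}=\theta_2-\phi_{21}=\psi:=
\begin{cases}\pi/4,&\rho=d_r,\\ 3\pi/4,&\rho=r.\end{cases}
\]
At $\xi^\circ$ we have $h=0$, $L_{g_i}h=0$ and, for $i=1,2$,
\begin{equation}\label{eq:drift}
L_{f_i}h=-2e^{-\cos\psi-\epsilon}\,(r+d_r-2\rho)\cos\psi<0 .
\end{equation}
In particular, no input and weight satisfy \eqref{eq:con} at $\xi^\circ$.

Let the state tend to $\xi^\circ$ within $\mathcal S_{12}$. By \eqref{eq:h},
\[
-\frac{L_{g_i}h}{h}
=\frac{e^{-P_{ij}}\,\big[\epsilon,\ -\sin(\theta_i-\phi_{ij})\big]}
{e^{-P_{ij}}+e^{-P_{ji}}}
\to\tfrac12\big[\epsilon,\ -\tfrac1{\sqrt2}\big].
\]
By \eqref{eq:drift}, the lower bound $\Gamma_i(u)=-(L_{f_i}h+L_{g_i}h\,u)/h$ on
the weight tends to $+\infty$ uniformly on $\Uadm$. So, near $\xi^\circ$, the
best weight for a given $u$ is $\Gamma_i(u)$, and $u_i^*$ minimizes
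\[
F(u)=\tfrac12\|u-\bar u_i\|^2+\tfrac12\big(\Gamma_i(u)-\gref_{ij}\big)^2
\]
over $\Uadm$. Its gradient is
\[
\nabla F(u)=u-\bar u_i-\big(\Gamma_i(u)-\gref_{ij}\big)\frac{(L_{g_i}h)^\top}{h}.
\]
The first component tends to $+\infty$ and the second to $-\infty$, uniformly
on $\Uadm$. Hence $u_1^*=u_2^*=(a_{\min},\omega_{\max})$ on
$\mathcal O=B\cap\mathcal S_{12}$, for a small open ball $B$ about $\xi^\circ$
on which both speeds are positive.

Now solve \eqref{eq:ext} backward from $\xi^\circ$ with these constant inputs.
By \eqref{eq:drift}, $\dot h<0$ at $\xi^\circ$, so the solution lies in
$\mathcal O$ during some time $T>0$ before it reaches $\xi^\circ$. Run forward,
it is the required closed-loop trajectory.
\end{proof}

\end{document}
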